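# A SHORT PROOF OF EDDY'S LIMIT THEOREM FOR KERNEL ESTIMATORS OF THE MODE

Claude

*Autonomous unpublished manuscript*

Eddy (1980) showed that a kernel density estimate, magnified about the mode, converges weakly to a random parabola. His theorem concerns a smooth density on the line, a Lipschitz kernel of order $p\ge2$ with square integrable derivative, and bandwidths $a$ for which $na^5\to\infty$ and $na^{3+2p}$ has a finite limit. A short proof is given under slightly weaker conditions, and a sign in the limit is corrected. The distance from the process to a parabola is bounded by one integral whose expectation tends to zero, so no tightness argument is needed. The bound holds on the whole line. If the mode is unique and the second derivative of the density is nonzero there, it also gives the asymptotic normality of the estimated mode, for which the original argument was incomplete.

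*AMS subject classifications.* 62G05, 62G07, 60F17.

*Key words and phrases.* Kernel estimate, mode, parabolic process, continuity of translation.

## 1. Introduction.

Suppose that a density $f$ on the real line attains its maximum at $\theta$, and that $X_1,\dots,X_n$ is a random sample from $f$. The estimate of Rosenblatt (1956), with kernel $K$ and bandwidth $a=a_n>0$, is

$$f_n(x)=\frac1{na}\sum_{i=1}^nK\Big(\frac{x-X_i}{a}\Big).\tag{1.1}$$

Following Parzen (1962), $\theta$ is estimated by a maximizer of $f_n$. The smallest maximizer will be denoted by $\theta_n$.

The usual derivation of the limit law of $\theta_n$ expands the equation $f_n'(\theta_n)=0$ and uses the uniform convergence of $f_n''$ near $\theta$; see Parzen (1962), Romano (1988), and Mokkadem and Pelletier (2003). This requires a twice differentiable kernel, and so excludes Epanechnikov's kernel, for example. Eddy (1980) dispensed with the second derivative by studying the process

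$$Z_n(t)=b^{-2}[f_n(\theta+bt)-f_n(\theta)],\qquad b=(na^3)^{-1/2}.$$

His main result, Theorem 2.1 of that paper, is the following. (An integral without limits is a Lebesgue integral over $\mathbb R$, and $B_i=\int x^iK(x)\,dx$.)

**THEOREM 1.1 (Eddy).** *Let $p\ge2$ be an integer, and let $K$ be bounded and absolutely continuous with bounded derivative $K'$. Suppose that*

$$\int|x^pK(x)|\,dx<\infty,\qquad B_0=1,\qquad B_1=\dots=B_{p-1}=0,\tag{1.2}$$

$$V=\int K'(x)^2\,dx<\infty,\tag{1.3}$$

$$na^5\to\infty,\qquad(na^{3+2p})^{1/2}\to d<\infty.\tag{1.4}$$

*Suppose also that*

$$x^{p+1}K(x)\ \text{ and }\ xK'(x)^2\ \text{ are integrable},\tag{1.5}$$

$$f^{(p+1)}\ \text{is absolutely continuous, and}\ f,f',\dots,f^{(p+2)}\ \text{are bounded}.\tag{1.6}$$

*Then, for every $T<\infty$, $Z_n$ converges weakly in $C[-T,T]$ to*

$$Z(t)=\tfrac12f''(\theta)t^2+(\mu+Y)t,\qquad\mu=(-1)^p\,\frac{d\,B_p\,f^{(p+1)}(\theta)}{p!},\tag{1.7}$$

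*where $Y$ has the distribution $\mathcal N(0,f(\theta)V)$.*

The printed version has $(-1)^{p+1}$ in place of $(-1)^p$. This is a slip in the evaluation of $\int x^pK(-x)\,dx=(-1)^pB_p$, and it does not affect the squared bias.

Eddy's argument can be improved in two respects. First, it treats one value of $t$ at a time. After the mean is computed, $Z_n-EZ_n$ is shown to be asymptotically linear at each fixed $t$, the variance of a difference quotient is evaluated, and tightness is then verified by a moment criterion. Second, convergence on bounded intervals does not determine the location of a global maximum. Yamasaki and Tanaka (2023) pointed out that the passage from Theorem 1.1 to the normality of $\theta_n$ overlooks this. After trying several methods, they concluded that a twice differentiable kernel appears to be necessary.

Both matters are settled here by working with the derivative of $Z_n$. The supremum of a function is bounded by an integral of its derivative, and the expectation of an integral can be computed one point at a time. The resulting inequality is stated in Section 2, where the normality of $\theta_n$ is deduced from it. The inequality is proved in Section 3. Section 4 shows that $\theta_n$ is measurable and, for a unique mode, consistent.

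The ingredients are not new. The process $Z_n$ and the use of the continuity of translation in $L^2$ are Eddy's. Bounding a supremum through a derivative is the simplest case of Sobolev's inequality. A remainder that is allowed to grow with $t$, and the comparison of an estimator with the vertex of a parabola, are found in Pollard (1985) and in van der Vaart and Wellner (1996, Theorem 3.2.16). There the remainder bound is a hypothesis, usually checked by empirical process methods. The contribution here is the direct verification (3.5)–(3.6), which I have not seen applied to this problem.

## 2. Asymptotic normality of $\theta_n$.

The next theorem contains Theorem 1.1. Condition (1.5) is dropped, (1.6) is weakened, and the approximation holds for all $t$ at once.

**THEOREM 2.1.** *Let $p\ge2$ be an integer, let $K$ be bounded and absolutely continuous with bounded derivative, and assume (1.2)–(1.4). Let $f,f',\dots,f^{(p+1)}$ be bounded and continuous. Then there are a constant $C$ and random variables $Y_n$ and $\Delta_n\ge0$, with*

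$$Y_n\to_D\mathcal N(\mu,f(\theta)V),\qquad E\Delta_n\to0,$$

*such that for all real $t$*

$$\big|Z_n(t)-\tfrac12f''(\theta)t^2-Y_nt\big|\le(1+t^2)\big[\Delta_n+C(a+b|t|)\big].\tag{2.1}$$

*In particular, $Z_n$ converges weakly to the process (1.7) in every $C[-T,T]$, and also in $C(\mathbb R)$ with the topology of locally uniform convergence.*

Note that (1.4) implies

$$a\to0,\qquad b\to0,\qquad na\to\infty,\qquad\delta:=b/a\to0,\qquad a^p/b\to d.\tag{2.2}$$

The weight $1+t^2$ in (2.1) grows no faster than the parabola falls, and this is what allows the maximum to be located.

**COROLLARY 2.2.** *Assume the conditions of Theorem 2.1. If $\theta$ is the only maximizer of $f$ and $f''(\theta)\ne0$, then*

$$(na^3)^{1/2}(\theta_n-\theta)\to_D\mathcal N\Big(-\frac{\mu}{f''(\theta)},\ \frac{f(\theta)V}{f''(\theta)^2}\Big).$$

**PROOF.** Put $c=-f''(\theta)>0$. The parabola $Y_nt-ct^2/2$ has its vertex at $s_n=Y_n/c$, and its value at $t$ is $c(t-s_n)^2/2$ below its maximum. The process $Z_n$ is maximized at $t_n=(\theta_n-\theta)/b$. Since $s_n$ has the stated limit law, it suffices to show that $t_n-s_n\to_P0$.

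The sequence $s_n$ is bounded in probability, and $bt_n\to_P0$ by Section 4. Hence

$$\varepsilon_n=\Delta_n+C(a+b|s_n|+b|t_n|)\to_P0.$$

Applying (2.1) to both sides of $Z_n(s_n)\le Z_n(t_n)$ gives

$$\tfrac c2(t_n-s_n)^2\le\varepsilon_n(2+s_n^2+t_n^2)\le\varepsilon_n\big[2+3s_n^2+2(t_n-s_n)^2\big].$$

With probability tending to one, $\varepsilon_n\le c/8$. On that event $(t_n-s_n)^2\le4\varepsilon_n(2+3s_n^2)/c$, and this bound tends to zero in probability. ∎

The corollary covers Eddy's optimal kernels, which vanish outside $[-1,1]$ and equal $\frac34(1-x^2)$ for $p=2$ and $\frac{15}{32}(3-10x^2+7x^4)$ for $p=4$. Thus in one dimension the normal limit does not require a second derivative of $K$. Only convergence in distribution is asserted. Convergence of moments needs conditions on the tails of $f$; see Grund and Hall (1995).

Eddy's Corollary 2.2 does not list uniqueness of the mode among its hypotheses, but this condition cannot be omitted. Take $K$ even with bounded support, and $f$ even with maxima at $\theta<0$ and $-\theta$. By the central limit theorem, $(na)^{1/2}[f_n(-\theta)-f_n(\theta)]$ has a centered, nondegenerate normal limit. By Theorem 2.1, on $[\theta-bT,\theta+bT]$ the function $f_n$ varies by only $O_P(b^2)=o_P((na)^{-1/2})$. So $\limsup P(|\theta_n-\theta|\le bT)\le\frac12$ for every $T$, and there is no limit law.

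## 3. Proof of Theorem 2.1.

Two standard results will be used.

(i) If $h\in L^2(\mathbb R)$, then $\int[h(u+y)-h(u)]^2\,du\to0$ as $y\to0$ (Hewitt and Stromberg (1965), Theorem 13.24).

(ii) Let $S_n$ be a sum of $n$ independent variables, each bounded in absolute value by a constant $c_n\to0$. If $ES_n\to\nu$ and $\operatorname{Var}S_n\to\sigma^2$, then $S_n\to_D\mathcal N(\nu,\sigma^2)$. This is a special case of Lindeberg's theorem (Billingsley (1968), Theorem 7.2).

Both $K$ and $f$ are integrable and Lipschitz, so they vanish at $\pm\infty$. Fix a bounded Borel version of $K'$. Then $f_n$ is an indefinite integral of $f_n'(x)=(na^2)^{-1}\sum_iK'((x-X_i)/a)$. Write $m=Ef_n$. Differentiation under the integral sign and an integration by parts give

$$m^{(j)}(x)=\int K(u)f^{(j)}(x-au)\,du\quad(j=0,1,2),\qquad Ef_n'(x)=m'(x).\tag{3.1}$$

Also, for any $h\in L^2(\mathbb R)$, independence gives

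$$\operatorname{Var}\Big[(na)^{-1/2}\sum_{i=1}^nh\Big(\frac{x-X_i}a\Big)\Big]\le\int h(u)^2f(x-au)\,du.\tag{3.2}$$

The slope of the approximating parabola will be $Y_n=f_n'(\theta)/b$.

*The mean.* Since $B_0=1$ and $f'''$ is bounded, (3.1) shows that $|m''(x)-f''(\theta)|\le C(a+|x-\theta|)$, with $C$ independent of $n$ and $x$. Taylor's theorem for $m$ therefore gives

$$\big|EZ_n(t)-\tfrac12f''(\theta)t^2-tEY_n\big|\le Ct^2(a+b|t|).\tag{3.3}$$

*The deviation from the mean.* Let $W_n(s)=[f_n'(\theta+bs)-m'(\theta+bs)]/b$. Then

$$Z_n(t)-EZ_n(t)=\int_0^tW_n(s)\,ds,\qquad W_n(0)=Y_n-EY_n.$$

Because $na^2b=(na)^{1/2}$, the difference $W_n(s)-W_n(0)$ is the sum in (3.2), centered at its mean, with $x=\theta$ and $h(u)=K'(u+\delta s)-K'(u)$. As $f\le f(\theta)$, it follows that

$$E|W_n(s)-W_n(0)|\le\Big\{f(\theta)\int[K'(u+\delta s)-K'(u)]^2\,du\Big\}^{1/2}.\tag{3.4}$$

The right side is at most $2[f(\theta)V]^{1/2}$, and for each $s$ it tends to zero by (i). By Tonelli's theorem and dominated convergence,

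$$\Delta_n:=\int\frac{|W_n(s)-W_n(0)|}{1+s^2}\,ds\qquad\text{satisfies}\qquad E\Delta_n\to0.\tag{3.5}$$

Since $1+s^2\le1+t^2$ for $s$ between $0$ and $t$,

$$\big|Z_n(t)-EZ_n(t)-t(Y_n-EY_n)\big|=\Big|\int_0^t[W_n(s)-W_n(0)]\,ds\Big|\le(1+t^2)\Delta_n.\tag{3.6}$$

Adding (3.3) and (3.6) proves (2.1).

*The slope.* In (3.1), expand $f'(\theta-au)$ about $\theta$, with remainder $f^{(p+1)}(\xi)(-au)^p/p!$ for some $\xi$ between $\theta$ and $\theta-au$. The polynomial part integrates to zero against $K$, because $f'(\theta)=0$ and $B_1=\dots=B_{p-1}=0$. By (2.2) and dominated convergence,

$$EY_n=\frac{m'(\theta)}b=\frac{a^p}b\int\frac{(-u)^p}{p!}f^{(p+1)}(\xi)K(u)\,du\to\mu.$$

The variable $Y_n=(na)^{-1/2}\sum_iK'((\theta-X_i)/a)$ is a sum of independent terms bounded by $(na)^{-1/2}\sup|K'|\to0$. By dominated convergence again,

$$\operatorname{Var}Y_n=\int K'(u)^2f(\theta-au)\,du-\frac{(EY_n)^2}n\to f(\theta)V.$$

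So $Y_n\to_D\mathcal N(\mu,f(\theta)V)$ by (ii).

Finally, the parabola $\frac12f''(\theta)t^2+Y_nt$ depends continuously on $Y_n$, so it converges weakly to $Z$. By (2.1), its uniform distance from $Z_n$ on each $[-T,T]$ tends to zero in probability. Hence $Z_n$ has the same weak limit, both in $C[-T,T]$ and in $C(\mathbb R)$. ∎

## 4. Measurability and consistency of $\theta_n$.

Assume the conditions of Theorem 2.1. The function $f_n$ is continuous, vanishes at $\pm\infty$ and has integral one, so it has a smallest maximizer $\theta_n$. This is a random variable, because $\theta_n\le x$ exactly when $\sup_{q\le x}f_n(q)=\sup_qf_n(q)$, with $q$ ranging over the rationals.

Consistency goes back to Parzen (1962), and under the present conditions it follows from one more integration of a derivative. The function $g=f_n-m$ is Lipschitz and vanishes at $-\infty$, so $g(x)^2\le\int2|gg'|\le\int(g^2+g'^2)$ for every $x$. Integrating (3.2) over $x$, first with $h=K$ and then with $h=K'$, gives

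$$E\sup_xg(x)^2\le\frac1{na}\int K(u)^2\,du+\frac V{na^3}\to0.$$

By (3.1), $\sup|m-f|\le a\sup|f'|\int|uK(u)|\,du\to0$. Since $f_n(\theta_n)\ge f_n(\theta)$, it follows that

$$0\le f(\theta)-f(\theta_n)\le2\sup|f_n-f|\to_P0.$$

Now suppose that $\theta$ is the only maximizer of $f$. As $f$ is continuous and vanishes at $\pm\infty$, $\sup_{|x-\theta|\ge\eta}f(x)<f(\theta)$ for every $\eta>0$. Therefore $\theta_n\to_P\theta$, which is the fact used in Corollary 2.2.
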